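# When Subsampling Matches Early Stopping: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling reduces the number of kernel evaluations needed for training, and early stopping can be much more accurate than Tikhonov regularization. However, the assumption-free guarantees known for their combination only recover the accuracy of Tikhonov regularization. We ask how much of the kernel matrix must be read to recover the accuracy of early stopping itself. Consider fixed design least squares with signal to noise ratio at most $\rho$, and suppose that some stopping time has risk at most $\varepsilon$ times the noise variance. We give an algorithm that attains this risk, up to a universal constant, from a fraction
$$\min\{1,\ \varepsilon+(\varepsilon\rho)^{2/3}\}$$
of the entries, and we prove that no algorithm can use fewer. Both bounds hold up to logarithmic factors. Nothing is assumed about the kernel, the inputs or the smoothness of the target. At constant signal to noise ratio the optimal fraction is $\varepsilon^{2/3}$, while Nyström methods may need nearly the whole matrix.

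## 1 Introduction

A guiding principle of large scale learning is that the cost of an estimator should be set by the accuracy that the data can support. For kernel methods, a basic measure of cost is the number of entries of the kernel matrix that have to be evaluated.

Early stopping regularizes by running gradient descent for a limited number of steps (Engl et al., 1996; Yao et al., 2007; Raskutti et al., 2014). Its risk is at most a constant times that of Tikhonov regularization, and on smooth targets it can be far smaller. Every step, however, uses the entire kernel matrix.

Nyström methods read only a few columns (Smola and Schölkopf, 2000; Williams and Seeger, 2000). Angles, Camoriano, Rudi and Rosasco (2015) combined them with early stopping in the NYTRO algorithm. They showed that NYTRO matches Tikhonov regularization on every fixed design problem, and they compared the costs of four algorithms as the dimension and the signal to noise ratio vary. Their work suggests two questions. Can a subsampled method keep the full accuracy of early stopping? What is the least cost, among all algorithms, at each signal to noise ratio?

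We answer both questions for the number of kernel evaluations. Section 2 gives the setting and explains why column subsampling is not enough. Section 3 presents an algorithm in which each row of the kernel matrix receives its own random sample, followed by its error analysis and a matching lower bound. Section 3.3 describes the resulting regimes. The proofs are in the appendix.

## 2 Learning from Few Kernel Evaluations

This section introduces the statistical and computational model and reviews the results closest to ours.

### 2.1 The Learning Problem

The inputs $x_1,\dots,x_n$ are fixed, with $n\ge2$. The outputs are $y=\mu+\xi$, where $\mu_i=f_*(x_i)$ and the $\xi_i$ are i.i.d. with mean zero and variance $\sigma^2>0$. A kernel $k$ gives a nonzero positive semidefinite matrix $K_{ij}=k(x_i,x_j)$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n$. The estimator $\sum_i\alpha_ik(x_i,\cdot)$ has risk
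$$R(\alpha)=\frac1n\|K\alpha-\mu\|^2 .$$
This is the excess risk when $f_*$ belongs to the reproducing kernel Hilbert space.

An *algorithm* receives $y$, reads entries of $K$, and returns $\alpha\in\mathbb R^n$. It may be adaptive and randomized, and it has no other access to the inputs. Its cost is the number of entries read, as in Cesa-Bianchi et al. (2015) and Fernández et al. (2019). We call a matrix *known* if it can be computed from the entries read so far.

### 2.2 From Tikhonov Regularization to Early Stopping

Kernel regularized least squares (KRLS) returns $(K+\lambda nI)^{-1}y$. Early stopping returns an iterate of
$$\alpha_0=0,\qquad \alpha_t=\alpha_{t-1}-\frac\gamma n(K\alpha_{t-1}-y),\qquad \gamma=\frac1{\max_iK_{ii}}.$$
With $r_t(\kappa)=(1-\gamma\kappa/n)^t$, its risk is given by
$$n\,\mathbb ER(\alpha_t)=\|r_t(K)\mu\|^2+\sigma^2\sum_i(1-r_t(\kappa_i))^2. \tag{1}$$

For a threshold $\tau>0$, define the two dimensions
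$$d_1(\tau)=\sum_i\min\{1,\kappa_i/\tau\},\qquad d_2(\tau)=\sum_i\min\{1,\kappa_i/\tau\}^2 .$$
The first is within a factor two of the usual effective dimension $\operatorname{Tr}K(K+\tau I)^{-1}$. The second governs the variance of both estimators. They satisfy $d_2\le d_1\le\sqrt{nd_2}$, and they are far apart when the spectrum has a long flat tail.

Fix a horizon $t_{\max}\ge n^3$. Let $\mathcal P(\varepsilon,\rho)$ be the set of all problems $(K,\mu)$ such that
$$\frac{\|\mu\|^2}{n\sigma^2}\le\rho,\qquad \min_{2\le t\le t_{\max}}\mathbb ER(\alpha_t)\le\varepsilon\sigma^2 .$$
Angles et al. measure the signal in the Hilbert space norm instead. If $f_*$ lies in that space and the kernel is bounded by one, their ratio is an admissible value of $\rho$.

Our lower bounds concern the range
$$\frac1{cn}\le\varepsilon\le c,\qquad \rho\ge\frac\varepsilon c, \tag{2}$$
for a small constant $c$. The last condition excludes the case where $\alpha=0$ is already accurate enough.

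### 2.3 Subsampling Methods and Their Limits

Below, $\widetilde O$ hides logarithmic factors.

**Nyström methods.** Bach (2013) bounded the number of uniformly sampled columns that preserve the risk of KRLS. With leverage score sampling, $\widetilde O(nd_1(\lambda n))$ evaluations suffice (El Alaoui and Mahoney, 2015; Musco and Musco, 2017). Under source and capacity conditions, optimal rates are known for Nyström KRLS (Rudi et al., 2015) and for projected spectral algorithms (Lin and Cevher, 2018; Wang and Wang, 2026). Without such conditions, no small set of columns can match early stopping.

**Proposition 1.** *For every $C\ge1$ there is $c>0$ with the following property. Under (2), the class $\mathcal P(\varepsilon,\rho)$ contains a problem on which every $\alpha$ with $R(\alpha)\le C\varepsilon\sigma^2$ has at least $cn\min\{1,\rho\}/\log^2n$ nonzero entries.*

So for $\rho\ge1$, a method that evaluates the columns of its centers, as NYTRO does, must read the whole matrix up to logarithmic factors.

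**Sampling entries.** Unbiased sampling of kernel entries goes back to Achlioptas et al. (2001). Musco and Woodruff (2017) and Bakshi et al. (2020) compute low rank approximations of positive semidefinite matrices from few entries. They apply these to regularized least squares, at a cost governed by a dimension like $d_2$. Sublinear eigenvector approximation is studied by Bhattacharjee et al. (2026) and by Menand and Waingarten (2026).

**Lower bounds.** Cesa-Bianchi et al. (2015) bound the number of evaluations needed to optimize a training objective. Fernández et al. (2019) show that the effective dimension determines the worst-case cost of approximating the KRLS coefficients. They leave open the problem of tight bounds for the statistical risk.

## 3 Proposed Algorithm and Main Results

The algorithm uses a low rank sketch of $K$ as a preconditioner. The remainder is applied through unbiased samples whose errors are uncorrelated across rows. The kernel then damps these errors in the same way as it damps the label noise.

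### 3.1 The Algorithm

The parameters are a threshold $\tau$, an upper bound $D$ on $d_2(\tau)$, and $\rho$. We describe the case $\tau=1$. In general, one runs the algorithm on $K/\tau$ and divides the output by $\tau$. Let $N$ be the smallest even integer with $2^N\ge n$.

**Sketch.** A few rounds of Nyström sampling leave a residual matrix with trace $T\le3d_1(1)$. Set
$$s=\Big\lceil240N^4\big(D+(\rho^2T^2D)^{1/3}\big)\Big\rceil,\qquad \theta=\sqrt{D/s}. \tag{3}$$
With $\widetilde O(ns)$ further evaluations we obtain a known matrix $B\succeq0$ such that $\Delta=K-B$ has operator norm at most $\theta$. Proposition 4 gives the construction.

**Randomized products.** For any known matrix $V$, Proposition 5 produces an unbiased estimate $\widehat\Delta[V]$ of $\Delta V$ from $\widetilde O(ns)$ evaluations. Every call uses fresh randomness.

**Denoising.** Compute
$$\widehat Z_0=B(B+I)^{-1},\qquad \widehat Z_{a}=\widehat\Delta[\widehat Z_{a-1}]\quad(1\le a\le N-2).$$
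For each of the $N$ complex roots of $\omega^N=-1$, put
$$v_\omega=\sum_{a=0}^{N-2}\omega^{-a-1}\widehat Z_a^\top y .$$

**Iteration.** Starting from $u_{\omega,0}=0$, run $N$ steps of
$$u_{\omega,j+1}=(B-\omega I)^{-1}\big((B+I)v_\omega-\widehat\Delta[u_{\omega,j}]\big). \tag{4}$$
Return $\widehat\alpha=\operatorname{Re}\frac1N\sum_\omega u_{\omega,N}$.

The fitted values $K\widehat\alpha$ approximate $F(K)y$, where $F(x)=x^N/(1+x^N)$ is a smooth spectral cut-off. Such averages of resolvents are standard in contour integral eigensolvers (Sakurai and Sugiura, 2003). Frostig et al. (2016) also compute smooth cut-offs from regularized solves.

### 3.2 Error Analysis and Optimality

Let $\mu_\tau$ be the projection of $\mu$ on the eigenvectors of $K$ with eigenvalue at most $2\tau$. Our first result holds for each individual problem.

**Theorem 1 (Risk and cost).** *Let $\max\{1,d_2(\tau)\}\le D\le n$, let $\|\mu\|^2\le\rho n\sigma^2$ with $0<\rho\le n$, and let $L\ge\log(n(2+\operatorname{Tr}K/\tau))$. The sketch does not depend on $y$ and succeeds with probability at least $1-e^{-10L}$. Given a successful sketch, the algorithm reads at most*
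$$L^{O(1)}\,n\Big(D+\big(\rho^2d_1(\tau)^2D\big)^{1/3}\Big)$$
*entries, and for a universal constant $C_0$,*
$$\mathbb ER(\widehat\alpha)\le C_0\,\frac{\|\mu_\tau\|^2+\sigma^2D}{n}.$$

For $\rho\le1$ and $D=d_2(\tau)\ge1$, the cost per point is $\widetilde O(d_1^{2/3}d_2^{1/3})$. Up to logarithms this never exceeds the effective dimension, and it can be polynomially smaller.

The threshold can be chosen from the kernel matrix alone, which lets us compete with the best stopping time. Define
$$\varphi(\varepsilon,\rho)=\min\{1,\ \varepsilon+(\varepsilon\rho)^{2/3}\}.$$

**Theorem 2 (Matching early stopping).** *There are a universal constant $C_1$ and an algorithm with the following property. Given $\varepsilon\in[1/n,1]$ and $\rho>0$, it reads at most $(\log t_{\max})^{O(1)}\varphi(\varepsilon,\rho)\,n^2$ entries. On every problem in $\mathcal P(\varepsilon,\rho)$, its output satisfies $R(\widehat\alpha)\le C_1\varepsilon\sigma^2$ with probability at least $0.99$.*

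The next result shows that this cost is optimal.

**Theorem 3 (Lower bound).** *For every $C\ge1$ there is $c>0$ with the following property. Assume (2) and Gaussian noise. Suppose that an algorithm reads at most $Q$ entries and, on every problem in $\mathcal P(\varepsilon,\rho)$, returns $\alpha$ with $R(\alpha)\le C\varepsilon\sigma^2$ with probability at least $0.99$. Then*
$$Q\ge\frac{c\,\varphi(\varepsilon,\rho)\,n^2}{\log^3n}.$$

For comparison, the sketch alone is enough to match KRLS. This observation is close to the results of Musco and Woodruff (2017) and Bakshi et al. (2020).

**Proposition 2.** *Suppose that KRLS with a given $\lambda$ has expected risk at most $\varepsilon\sigma^2$, where $\varepsilon\ge1/n$. Then $\widetilde O(\varepsilon n^2)$ evaluations give an estimator whose expected risk, given a successful sketch, is at most $9\varepsilon\sigma^2$. This holds for every signal to noise ratio.*

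### 3.3 Discussion

The table gives the fraction of the kernel matrix needed for risk of order $\varepsilon\sigma^2$, omitting logarithms.

| Signal to noise ratio | Sufficient to match KRLS | Necessary and sufficient to match early stopping | Necessary for Nyström methods to match early stopping |
|---|---|---|---|
| $\varepsilon\ll\rho\le\sqrt\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $\rho$ |
| $\sqrt\varepsilon\le\rho\le1/\varepsilon$ | $\varepsilon$ | $(\varepsilon\rho)^{2/3}$ | $\min\{1,\rho\}$ |
| $\rho\ge1/\varepsilon$ | $\varepsilon$ | $1$ | $1$ |

For noisy problems, the accuracy of early stopping costs no more than that of KRLS. For very clean problems, subsampling gives no polynomial saving in the worst case. Between these regimes the three columns differ polynomially. For example, take $\rho=1$ and $\varepsilon$ of order $1/n$. The three costs are then $n$, $n^{4/3}$ and $n^2$ evaluations.

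The exponent can be read from the upper bound. With $s$ evaluations per point, the sketch has accuracy $\theta=\sqrt{D/s}$. A randomized product with a unit vector then has variance of order $\theta T/(ns)$ in every direction, and $T$ is at most of order $\sqrt{nD}$. The signal has energy $\rho n\sigma^2$. So the sampling error falls below the label noise once $s^{3/2}\gtrsim\rho D\sqrt n$. With $D=\varepsilon n$, this means $s/n\gtrsim(\varepsilon\rho)^{2/3}$.

The lower bound shows what these evaluations pay for. A kernel can tie a strong, visible signal to faint details on hidden groups of about $(\varepsilon\rho)^{-1/3}$ points. Early stopping recovers the details through the kernel, although the labels do not reveal the groups. An algorithm that matches it has to find the groups by testing pairs.

**Remark (Scope).** The results concern fixed design risk and count kernel evaluations during training. The arithmetic cost is polynomial, assuming exact arithmetic, and we do not claim that it is optimal. The predictor is dense, which Proposition 1 shows to be unavoidable for $\rho\ge1$. Optimality is over the class $\mathcal P(\varepsilon,\rho)$, and particular spectra may allow a lower cost.

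## A Proofs

We write $\lesssim$ for inequality up to a universal constant, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$.

### Proof of Theorem 1

Take $\tau=1$ and condition on a successful sketch (Proposition 4). Put $\nu=3\theta T/(ns)$ and $\beta=15D/s$. By Proposition 5, the error $\Xi=\widehat\Delta[V]-\Delta V$ of any call satisfies, conditionally on the past,
$$\mathbb E\,\Xi=0,\qquad \mathbb E\,\Xi\Xi^*\preceq\nu\|V\|_F^2I,\qquad \mathbb E\|\Xi\|_F^2\le\beta\|V\|_F^2. \tag{5}$$
From (3) and $T\le3n$ we get $N^4\nu\le1/(\rho n)$ and $N^4\nu D\le1$. Using also $\rho\le n$,
$$\theta,\sqrt\beta\le\frac1{4N^2},\qquad N^4\nu(\|\mu\|^2+D\sigma^2)\le2\sigma^2,\qquad 4^{-N}(\|\mu\|^2+n\sigma^2)\le2\sigma^2. \tag{6}$$

The sketch and each of the at most $N+N^2$ randomized products cost $L^{O(1)}ns$ evaluations. Since $T\le3d_1(1)$, this gives the stated cost.

**Error of the denoising step.** Let $Z_a=\Delta^a\widehat Z_0$ and $\Xi_b=\widehat Z_{b+1}-\Delta\widehat Z_b$. Then
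$$\widehat Z_a-Z_a=\sum_{b<a}\Delta^{a-1-b}\Xi_b.$$
We have $\|\widehat Z_0\|_F^2\le18D$ by Proposition 4, and $\theta^2+\beta\le1/16$. So (5) gives $\mathbb E\|\widehat Z_b\|_F^2\le18D\cdot16^{-b}$.

The matrices $\Xi_b$ are independent of $y$. Apply the second bound of (5) to the signal and the third to the noise. For every $j\ge0$ this gives
$$\mathbb E\|\Xi_b^\top\Delta^jy\|^2\le18D\,16^{-b}\,\theta^{2j}(\nu\|\mu\|^2+\beta\sigma^2).$$
Summing the square roots over $b$ and $j$, and using (6),
$$\sum_a\|(\widehat Z_a-Z_a)^\top y\|_{L^2}\lesssim\sigma\sqrt D. \tag{7}$$
Since $\|\widehat Z_0\|\le1$, we also have $\mathbb E\|Z_a^\top y\|^2\le\theta^{2a}(\|\mu\|^2+18D\sigma^2)$. Therefore
$$\|v_\omega\|_{L^2}^2\lesssim\|\mu\|^2+D\sigma^2. \tag{8}$$
Thus denoising lowers the noise energy from $n\sigma^2$ to order $D\sigma^2$.

**The estimator with exact solves.** Put
$$u_\omega=(K-\omega I)^{-1}(B+I)v_\omega,\qquad \bar\alpha=\frac1N\sum_\omega u_\omega.$$
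For $0\le a\le N-2$, partial fractions give
$$\frac1N\sum_\omega\frac{\omega^{-a-1}}{x-\omega}=\frac{x^{N-2-a}}{1+x^N}.$$
Hence $\bar\alpha$ is real, and
$$K\bar\alpha=\sum_aG_a\widehat Z_a^\top y,\qquad G_a=K^{N-1-a}(I+K^N)^{-1}(B+I).$$
Writing $B+I=K+I-\Delta$ shows that $\|G_a\|\le3$. Moreover $(B+I)Z_a^\top=B\Delta^a$, and telescoping gives
$$\sum_{a=0}^{N-2}K^{N-2-a}B\Delta^a=K^{N-1}-\Delta^{N-1}.$$
It follows that
$$K\bar\alpha=F(K)y-K(I+K^N)^{-1}\Delta^{N-1}y+\sum_aG_a(\widehat Z_a-Z_a)^\top y .$$

The second term has norm at most $\theta^{N-1}\|y\|\le2^{-N}\|y\|$, so its $L^2$ norm is $\lesssim\sigma$ by (6). The third term is controlled by (7). For the first, note that $0\le F(x)\le\min\{1,x\}$ for $x\ge0$, and that $1-F(x)\le2^{-N}$ for $x\ge2$. Altogether,
$$\mathbb E\|K\bar\alpha-\mu\|^2\lesssim\|\mu_\tau\|^2+\sigma^2D. \tag{9}$$

**Error of the iteration.** Fix $\omega$ and let $M=(B-\omega I)^{-1}$. Since $N$ is even, $|\operatorname{Im}\omega|\ge\sin(\pi/N)\ge2/N$. So $M$ and $(K-\omega I)^{-1}$ have norm at most $N/2$, and $\|u_\omega\|\le2N\|v_\omega\|$.

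Let $e_j=u_{\omega,j}-u_\omega$, and let $\Xi_j$ now denote the error of the call in (4). Then $e_{j+1}=-M(\Delta e_j+\Xi_j)$. By (5) and (6),
$$\|e_{j+1}\|_{L^2}\le\tfrac18\big(2\|e_j\|_{L^2}+\|u_\omega\|_{L^2}\big).$$
Induction gives $\|e_j\|_{L^2}\le\|u_\omega\|_{L^2}$, and hence $\|u_{\omega,j}\|_{L^2}\le4N\|v_\omega\|_{L^2}$.

Put $H=-\Delta M$, so that $\|H\|\le1/8$. Unrolling the recursion,
$$Ke_N=-KM\Big(H^{N-1}\Delta e_0+\sum_{j<N}H^{N-1-j}\Xi_j\Big).$$
Since $KM=\widehat Z_0(B+I)M+\Delta M$, Proposition 4 gives $\|KM\|_F\lesssim N\sqrt D$. By (5),
$$\mathbb E\|KMH^i\Xi_j\|^2\le\nu\,\|KMH^i\|_F^2\,\mathbb E\|u_{\omega,j}\|^2.$$
Summing the geometric series, and then using (8) and (6),
$$\mathbb E\|Ke_N\|^2\lesssim D\,(N^4\nu+4^{-N})\,\|v_\omega\|_{L^2}^2\lesssim\sigma^2D.$$
Averaging over $\omega$ and taking real parts do not increase this bound. Together with (9), this proves the theorem. ∎

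### Proof of Theorem 2

**A good threshold exists.** Let $t$ be a stopping time with expected risk at most $\varepsilon\sigma^2$, and put $\tau_*=n/(2\gamma t)$. For an eigenvalue $\kappa$ write $x=\kappa/\tau_*$. Then
$$1-r_t(\kappa)\ge1-e^{-x/2}\ge\tfrac13\min\{1,x\}.$$
If $x\le2$, we also have $r_t(\kappa)\ge(1-1/t)^t\ge1/4$. So (1) gives
$$d_2(\tau_*)\le9\varepsilon n,\qquad \|\mu_{\tau_*}\|^2\le16\varepsilon n\sigma^2 .$$

Consider the grid $\tau_j=2^{-j}n/\gamma$ for $0\le j\le\lceil\log_2(2t_{\max})\rceil$, and let $D_0=36\varepsilon n$. We have $d_2(\tau_0)\le1$, and halving $\tau$ multiplies $d_2$ by at most $4$. Thus $d_2(\tau_j)\le D_0$ up to and including the first grid point that is at most $\tau_*$.

If $\varepsilon\rho\ge1$, read all of $K$ and take the last grid point $\tau$ with $d_2(\tau)\le D_0$. Fit $y$ on the eigenvectors with eigenvalue above $2\tau$. The expected risk is at most $52\varepsilon\sigma^2$, and Markov's inequality applies. From now on assume $\varepsilon\rho<1$, so that $\rho\le n$, and take $L=\log(n(2+4t_{\max}))$.

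**Testing a threshold.** Rescale so that $\tau=1$, and suppose that $d_2=d_2(1)\le4000D_0$. Run Proposition 4 with $D=\min\{n,4000D_0\}$ and $\theta=1$. By its last assertion,
$$X=\|B(B+I)^{-1}\|_F^2+\|\Delta\|_F^2\in[d_2/8,\ 28d_2].$$
The first summand is known.

To estimate the second, draw independent uniform variables $U_{ij}\in[0,1]$ and count the pairs with $U_{ij}\le\Delta_{ij}^2$. Since $|\Delta_{ij}|\le1$, the count has mean $\|\Delta\|_F^2$. By (11), it can be computed from an expected number of at most $46T^2\lesssim nD$ entries. Average $O(L)$ independent counts. By the Chernoff bound, the resulting estimate of $X$ lies in $[d_2/16-1,\ 56d_2+1]$ with probability $1-O(e^{-10L})$.

Accept the threshold if the estimate is at most $57D_0$. This test accepts when $d_2\le D_0$ and rejects when $d_2>1000D_0$.

**Conclusion.** Move down the grid until the first rejection or the end of the grid. Each acceptance guarantees the hypothesis of the next test. The last accepted threshold satisfies $\tau\le\tau_*$ and $d_2(\tau)\le1000D_0$.

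Apply Theorem 1 at this threshold with $D=\min\{n,1000D_0\}$. Since $\|\mu_\tau\|\le\|\mu_{\tau_*}\|$, the expected risk is $\lesssim\varepsilon\sigma^2$. Since $d_1(\tau)^2\le nD$, the cost is at most
$$L^{O(1)}n\big(D+(\rho^2nD^2)^{1/3}\big)\le L^{O(1)}n^2\big(\varepsilon+(\varepsilon\rho)^{2/3}\big).$$
The algorithm returns zero if it would exceed this budget. All tests and sketches succeed with probability at least $0.995$. Markov's inequality completes the proof. ∎

### Proof of Theorem 3

Take $\sigma=1$. We construct two distributions on $\mathcal P(\varepsilon,\rho)$. By conditioning on its random choices, we may assume that the algorithm is deterministic. Constants in this proof may depend on $C$.

Cluster kernels appear in the lower bounds of Cesa-Bianchi et al. (2015) and Fernández et al. (2019). Blocks hidden in an identity matrix appear in Musco and Woodruff (2017).

#### First family: $Q\ge c\,\varepsilon n^2$

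Let $D=\lfloor\varepsilon n/3\rfloor$ and $a^2=128C\varepsilon\le\min\{1,\rho\}$. Draw independent uniform labels $g_i\in\{1,\dots,D\}$ and independent uniform signs $z_i,z_i'$. Put
$$K_{ij}=\mathbf 1\{g_i=g_j\}(z_iz_j+nz_i'z_j'),\qquad \mu=az.$$
The rank of $K$ is at most $2D$, its nonzero eigenvalues are at least $2$, and $\mu$ lies in its range. By (1), the risk at $t=n^3$ is at most $e^{-2n}+2D/n\le\varepsilon$. So the problem belongs to $\mathcal P(\varepsilon,\rho)$.

**Few points are exposed.** Suppose that $Q\le\delta^2nD$ for a small constant $\delta$. By (2) we may assume $\delta D\ge1$. Call $i$ *exposed* once an entry $K_{ij}$ with $j\ne i$ and $g_j=g_i$ has been read.

Condition on everything except $g_i$. Until $i$ is exposed, the run agrees with the run in which all off-diagonal queries involving $i$ return zero. So the probability that $i$ is exposed by its first $m$ queries is at most $m/D$. Also, at most $2Q/m$ points take part in more than $m$ queries. Taking $m=\lceil\delta D\rceil$, the expected number of exposed points is at most $4\delta n$.

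**The orientation of most clusters stays uncertain.** Draw auxiliary independent uniform signs $s_1,\dots,s_D$. Let the record $\mathcal R$ consist of $y$, all labels $g_i$, and the pairs $(s_{g_i}z_i,z_i')$ for the exposed points, revealed in order of exposure. This record determines the run.

Given $y$ and the labels, all signs are independent and $\mathbb E[z_i\mid y]=\tanh(ay_i)$. Each revealed pair therefore carries at most
$$\log2-\operatorname{Ent}(z_i\mid y_i)\le\tanh^2(ay_i)\le a^2y_i^2$$
nats of conditional information about $s$. Here $\operatorname{Ent}$ is the entropy at the observed value of $y_i$. The chain rule, Cauchy–Schwarz and $\mathbb Ey_i^4\le10$ give
$$I(s;\mathcal R)\le a^2\,\mathbb E\sum_{i\text{ exposed}}y_i^2\le a^2n\sqrt{40\delta}.$$
Let $m_g=\mathbb E[s_g\mid\mathcal R]$. By Pinsker's inequality and the independence of the $s_g$, we have $\sum_g\mathbb Em_g^2\le2I(s;\mathcal R)$. Since $a^2n\le512CD$, a small enough $\delta$ gives $\frac1D\sum_g\mathbb E|m_g|\le1/4$.

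**The risk is large.** On cluster $g$ we have $(K\alpha-\mu)_i=z_iA_g+z_i'A_g'$, where
$$A_g=\sum_{g_j=g}z_j\alpha_j-a,\qquad A_g'=n\sum_{g_j=g}z_j'\alpha_j.$$
Call $g$ *missed* if $\max\{|A_g|,|A_g'|\}\ge a/2$. Condition on $\mathcal R$. There are two cases.

- Some unexposed $j$ in the cluster has $|\alpha_j|>a/(2n)$. Its sign $z_j'$ is still uniform and independent of the others, so $|A_g'|\ge a/2$ with probability at least $1/2$.
- Otherwise $A_g\le s_gw-a/2$ for a number $w$ determined by $\mathcal R$. So $A_g\le-a/2$ with probability at least $(1-|m_g|)/2$.

The expected fraction of missed clusters is thus at least $3/8$.

Call a cluster *balanced* if it contains at least $n/(4D)$ points with $z_i=z_i'$ and at least $n/(4D)$ points with $z_i=-z_i'$. By Chebyshev's inequality, a cluster is unbalanced with probability at most $6\varepsilon$. So the expected fraction of balanced missed clusters is at least $1/4$, and this fraction is at least $1/8$ with probability at least $1/8$.

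Each such cluster contributes at least $na^2/(8D)$ to $\|K\alpha-\mu\|^2$. Hence $R(\alpha)\ge a^2/64>C\varepsilon$ with probability at least $1/8$, a contradiction. Therefore $Q>\delta^2nD$.

#### Second family: the term $(\varepsilon\rho)^{2/3}$

The classes increase with $\rho$, so we may assume $\rho\le1/\varepsilon$. Let $h=\lceil2\log n\rceil$, and let $C'$ be a large constant. If $\rho<C'h^4\sqrt\varepsilon$, then $(\varepsilon\rho)^{2/3}=O(h^{8/3}\varepsilon)$ and the first family proves the theorem. Assume therefore that $\rho\ge C'h^4\sqrt\varepsilon$.

**Parameters.** Let $m=n-1$ and $C_2=13000C$. Set
$$\eta=\frac{\sqrt\varepsilon}{3h},\qquad b=\Big\lceil\Big(\frac{441C_2\varepsilon}{\rho\eta^4}\Big)^{1/3}\Big\rceil,\qquad a^2=\frac{C_2\varepsilon}{b^3\eta^4},\qquad \vartheta=b\eta .$$
Then $a^2\le\rho/441$, $b^3=O(h^4/(\varepsilon\rho))$ and $\vartheta^3=O(h\sqrt\varepsilon/\rho)$. By taking $C'$ large, we can make $h\vartheta$ smaller than any prescribed constant. In particular, $\vartheta\le1/100$ and $12b^2\le m$. Put $G=\lfloor m/(12b^2)\rfloor$, so that $G\ge n/(48b^2)$.

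**The kernel.** Index the points by $0,1,\dots,m$. Partition $\{1,\dots,m\}$ uniformly at random into $G$ *triples* of blocks, with sizes $b$, $2b$ and $3b$ in each triple, and singleton blocks for the remaining points. The triples cover at most $m/2$ points. Let $u=\mathbf 1_{\{1,\dots,m\}}/\sqrt m$, and define
$$E=\eta\sum_{\text{blocks }S}\mathbf 1_S\mathbf 1_S^\top,\qquad K=2e_0e_0^\top+e_0u^\top+ue_0^\top+2uu^\top+E.$$
We have $\|E\|=3\vartheta$ and $\|E\|_F^2\le\eta^2(m+14Gb^2)\le3\eta^2n$. By Weyl's inequalities,
$$\kappa_1\in[3,3.03],\qquad \kappa_2\in[1,1.03],\qquad \sum_{i>2}\kappa_i^2\le\|E\|_F^2.$$
The eigenvalues do not depend on the partition, since all partitions have the same block sizes.

**The target.** Let $w$ be an eigenvector for $\kappa\in\{\kappa_1,\kappa_2\}$, and let $w'$ be its restriction to $\{1,\dots,m\}$. Then
$$(\kappa I-E)w'=(w_0+2u^\top w')u.$$
The scalar on the right is nonzero, since otherwise $w=0$. Normalize it to be $1$. Then $w$ equals $m^{-1/2}(\kappa-\eta|S|)^{-1}$ on each block $S$. The coordinate $w_0=1-2u^\top w'$ does not depend on the partition, and $\|w\|\le2$.

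Denote the two eigenvectors by $w^{(1)},w^{(2)}$, and put
$$\mu=a\sqrt m\,\big(\kappa_2^2w^{(2)}-\kappa_1^2w^{(1)}\big).$$
Then $\|\mu\|^2\le441a^2m\le\rho n$. Here $\gamma=1/2$. At $t=2nh$ we have $r_t(\kappa_1),r_t(\kappa_2)\le e^{-h}$ and $1-r_t(\kappa)\le h\kappa$. So (1) gives
$$\mathbb ER(\alpha_t)\le e^{-2h}\rho+\frac2n+3h^2\eta^2\le\varepsilon,$$
and the problem belongs to $\mathcal P(\varepsilon,\rho)$.

On a block $S$, the target equals $a\psi(\eta|S|)$, where
$$\psi(x)=\frac{\kappa_2^2}{\kappa_2-x}-\frac{\kappa_1^2}{\kappa_1-x}.$$
Direct calculation gives $\psi'(0)=0$ and $1\le\psi''\le2$ on $[0,0.03]$. Consequently,
$$\psi(\vartheta)-2\psi(2\vartheta)+\psi(3\vartheta)\ge\vartheta^2,\qquad |\psi(x)-\psi(\eta)|\le9\vartheta^2\quad(\eta\le x\le3\vartheta). \tag{10}$$

**A given triple is rarely noticed.** Fix one triple and condition on all the others. Its blocks are random disjoint subsets of the pool of remaining points, which has size at least $m/2$. Let $K^\circ$ be obtained by splitting these three blocks into singletons. Let $\mu^\circ$ equal $a\psi(\eta)$ on them and agree with $\mu$ elsewhere. Neither $K^\circ$ nor $\mu^\circ$ depends on the position of the triple.

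By (10),
$$\|\mu-\mu^\circ\|^2\le486\,ba^2\vartheta^4=4374\,C_2h^2\vartheta^2\le\tfrac1{64}.$$
So $y$ can be coupled with a vector $y^\circ\sim\mathcal N(\mu^\circ,I)$, independent of the triple, in such a way that $\mathbb P(y\ne y^\circ)\le1/16$.

Run the algorithm on $(K^\circ,y^\circ)$. Its queries and its output $\alpha^\circ$ are independent of the triple. A given pair of distinct points lies in a common block of the triple with probability at most $14b^2/(m/2)^2\le224b^2/n^2$. Suppose that $Q\le n^2/(4000b^2)$. Then such a pair is queried with probability at most $1/16$. Hence the actual output $\alpha$ equals $\alpha^\circ$ with probability at least $7/8$.

**An unnoticed triple is badly fitted.** On a block $S$, the vector $K\alpha^\circ-\mu$ has the constant value
$$e(S)=\frac{\alpha_0^\circ+2u^\top\alpha^\circ}{\sqrt m}+\eta\sum_{j\in S}\alpha^\circ_j-a\psi(\eta|S|).$$
Condition on $\alpha^\circ$, and use this formula to define $e(S)$ for every subset of the pool. For any disjoint sets $S_1,S_2,S_3$ of size $b$, the first two terms cancel in the following combination, and (10) gives
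$$\big|e(S_1)-e(S_1\cup S_2)-e(S_1\cup S_3)+e(S_1\cup S_2\cup S_3)\big|\ge a\vartheta^2.$$
So one of the four values has modulus at least $a\vartheta^2/4$. Now average over uniformly random $S_1,S_2,S_3$. For at least one of the sizes $b,2b,3b$, a uniformly random subset $S$ of that size satisfies $|e(S)|\ge a\vartheta^2/4$ with probability at least $1/4$.

It follows that, with probability at least $1/4-1/8=1/8$, the triple contributes at least $ba^2\vartheta^4/16$ to $\|K\alpha-\mu\|^2$. This holds for every triple. So with probability at least $1/16$, at least $G/16$ triples make such a contribution, and then
$$R(\alpha)\ge\frac{Gba^2\vartheta^4}{256\,n}\ge\frac{a^2b^3\eta^4}{12288}>C\varepsilon .$$
This contradicts the assumption on the algorithm. Therefore
$$Q>\frac{n^2}{4000b^2}\ge\frac{c\,n^2(\varepsilon\rho)^{2/3}}{h^{8/3}}.$$
Together with the first family, this proves the theorem. ∎

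### Proof of Proposition 1

Take $\sigma=1$ and, without loss of generality, $\rho\le1$. With $h$ and $\eta$ as in the last proof, let
$$K=\tfrac1n\mathbf 1\mathbf 1^\top+\eta I,\qquad \mu=\sqrt\rho\,\mathbf 1.$$
At $t=\lceil h(1+n\eta)\rceil$, formula (1) gives risk at most $e^{-2h}+1/n+4h^2\eta^2\le\varepsilon$.

Suppose that $R(\alpha)\le C\varepsilon$ and that $\alpha$ has $m\le n/2$ nonzero entries, with sum $A$. Outside the support, $K\alpha$ equals $A/n$. So
$$|A/n-\sqrt\rho|\le\sqrt{2C\varepsilon}\le\sqrt\rho/2.$$
On the support, the average of $K\alpha$ is $A/n+\eta A/m$, and this must be within $\sqrt{C\varepsilon n/m}$ of $\sqrt\rho$. Subtracting,
$$\frac{\eta n\sqrt\rho}{2m}\le\frac{\eta A}m\le2\sqrt{C\varepsilon n/m}.$$
Hence $m\ge n\rho/(144Ch^2)$. ∎

### Proof of Proposition 2

Rescale so that $\lambda n=1$, and put $S=K(K+I)^{-1}$. The assumption reads
$$\|(K+I)^{-1}\mu\|^2+\sigma^2\|S\|_F^2\le\varepsilon n\sigma^2,$$
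which implies $d_2(1)\le4\varepsilon n$. Apply Proposition 4 with $D=\min\{n,4\varepsilon n\}$ and $\theta=1$, and return $\alpha=(B+I)^{-1}y$. Then
$$K\alpha-Sy=S\Delta(B+I)^{-1}y,\qquad \|(B+I)^{-1}\mu\|\le2\|(K+I)^{-1}\mu\|.$$
Thus $\mathbb E\|K\alpha-Sy\|^2\le4\varepsilon n\sigma^2$, and the triangle inequality finishes the proof. ∎

## B Auxiliary Results

In this appendix $\tau=1$, and $\ell$ is a sufficiently large constant multiple of $L$. *With high probability* means outside an event of probability $O(ne^{-c\ell})$, for a universal $c>0$. A union of $O(L)$ such failure events has probability at most $e^{-10L}$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_j$ be independent, centered $n\times n$ matrices with $\|X_j\|\le b$. Suppose that $\sum_j\mathbb EX_jX_j^\top$ and $\sum_j\mathbb EX_j^\top X_j$ have norm at most $v$. Then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
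In particular, if $b\le h/\ell$ and $v\le h^2/\ell$, the sum has norm at most $h/12$ with high probability.

Each random sample size below is a sum of independent Bernoulli variables. With high probability it is at most twice its mean plus $\ell$, so it suffices to bound the means.

The first result is a standard column sampling bound; compare Musco and Musco (2017).

**Proposition 3.** *Let $A\in\mathbb R^{n\times n}$ have columns $a_j$, and let $q>0$. Select the columns independently, with probabilities $p_j\ge\min\{1,\ell\|a_j\|^2/q\}$. With high probability, $\|(I-\Pi)A\|^2\le q$ for every orthogonal projection $\Pi$ whose range contains the selected columns.*

*Proof.* Discard the zero columns. Let $W=(AA^\top+qI)^{-1/2}$, and let $\chi_j$ indicate the selection of column $j$. The matrices $X_j=(\chi_j/p_j-1)Wa_ja_j^\top W$ satisfy the Bernstein conditions with $b,v\le1/\ell$. So $\|\sum_jX_j\|\le1/2$ with high probability. For $x$ orthogonal to the selected columns, this gives $\|A^\top x\|^2\le\frac12(\|A^\top x\|^2+q\|x\|^2)$. ∎

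The sketch combines adaptive sampling (Deshpande et al., 2006) with repeated correction from fresh entries, in the manner of Gross (2011).

**Proposition 4 (Sketch).** *Let $\max\{1,d_2\}\le D\le n$, where $d_i=d_i(1)$. With probability at least $1-e^{-10L}$, the following hold.*

1. *From $L^{O(1)}nD$ entries one obtains a known matrix $K-E$, where $0\preceq E\preceq K$ and $T=\operatorname{Tr}E\le3d_1$.*
2. *Let $\theta\in(0,1]$ satisfy $\log(1/\theta)=O(L)$. From $L^{O(1)}nD/\theta^2$ further entries one obtains a known $P\succeq0$ of rank at most $9D/\theta^2$, such that $\Delta=E-P$ satisfies $\|\Delta\|\le\theta$ and $\|\Delta\|_F^2\le10d_2$.*
3. *The known matrix $B=K-\Delta\succeq0$ satisfies*
$$\|B(B+I)^{-1}\|_F^2\le18d_2,\qquad \|B(B+I)^{-1}\|_F^2+\|\Delta\|_F^2\ge d_2/8.$$

*Proof.* **Reducing the trace.** Read the diagonal and start from $E=K$. In one round, put $q=\max\{1,\operatorname{Tr}E/(2D)\}$. Select a set $J$ of columns independently, with probabilities $\min\{1,\ell E_{jj}/q\}$, so that $\mathbb E|J|\le2\ell D$. Replace $E$ by
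$$E'=E-E_{:,J}E_{J,J}^\dagger E_{J,:}=E^{1/2}(I-\Pi)E^{1/2},$$
where $\Pi$ projects on the span of the selected columns of $E^{1/2}$. Then $0\preceq E'\preceq K$, and Proposition 3 gives $\|E'\|\le q$. At most $D$ eigenvalues of $K$ exceed $1$, so
$$\operatorname{Tr}E'\le\sum_i\min\{\kappa_i,q\}\le d_1+(q-1)D\le d_1+\tfrac12\operatorname{Tr}E.$$
After $\lceil\log_2(2+\operatorname{Tr}K)\rceil$ rounds, the trace is at most $2d_1+\min\{1,\operatorname{Tr}K\}\le3d_1$. From now on, an entry of $E$ costs one evaluation, and $T^2\le9nD$.

**The invariant.** Let $\kappa_i'\le\kappa_i$ be the eigenvalues of $E$. We maintain a known $P\succeq0$ and a level $h$ such that
$$\|E-P\|\le h,\qquad \operatorname{rank}P\le\#\{i:\kappa_i'>h/3\}.$$
Start from $P=0$ and the smallest $h\in\{\theta,2\theta,4\theta,\dots\}$ with $h\ge T$. Each round halves $h$, until $h=\theta$.

Put $A=E-P$. Weyl's inequality for singular values and the invariant give
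$$\|A\|_F^2\le h^2\operatorname{rank}P+\sum_i\min\{h,\kappa_i'\}^2\le10\sum_i\min\{h,\kappa_i'\}^2 .$$
Hence $\|A\|_F^2\le10T^2$ and $\|A\|_F^2/h^2\le10D/\theta^2$. Likewise, $\operatorname{rank}P\le9D/\theta^2$. At $h=\theta$ we also get $\|A\|_F^2\le10d_2$, so assertion 2 follows once the rounds are constructed.

The entries of $A$ have a known envelope:
$$A_{ij}^2\le b_{ij}:=2E_{ii}E_{jj}+2P_{ij}^2,\qquad \sum_{i,j}b_{ij}\le2T^2+4\|E\|_F^2+4\|A\|_F^2\le46T^2. \tag{11}$$

**Finding a subspace.** Let $q=(h/24)^2$ and draw independent uniform variables $U_{ij}\in[0,1]$. Select column $j$ if $U_{ij}\le\ell^2A_{ij}^2/q$ for some $i$.

To decide this, we only need the entries with $U_{ij}\le\ell^2b_{ij}/q$. Their expected number is $O(\ell^2nD/\theta^2)$. The expected number of selected columns is at most $\ell^2\|A\|_F^2/q=O(\ell^2D/\theta^2)$, and we read these columns in full.

Let $z_j=\ell\|Ae_j\|^2/q$. The columns are selected independently, with probabilities at least $1-e^{-\ell z_j}$. This is at least $z_j$ when $z_j\le1/2$. With high probability, all columns with $z_j>1/2$ are selected. So Proposition 3 applies.

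Let $\Pi$ project on the span of the selected columns of $A$ and the range of $P$. Then $\|(I-\Pi)E\|=\|(I-\Pi)A\|\le h/24$, and therefore $\|E-\Pi E\Pi\|\le h/12$.

**Estimating on the subspace.** Read each entry independently with probability $p_{ij}=\min\{1,\ell(\Pi_{ii}+\Pi_{jj})\}$. The expected cost is at most $2\ell n\operatorname{rank}\Pi$. Let $\widehat A_{ij}=A_{ij}/p_{ij}$ for the sampled entries and $\widehat A_{ij}=0$ otherwise.

The matrix $\Pi(\widehat A-A)\Pi$ is the sum of the independent centered matrices $X_{ij}=(\widehat A_{ij}-A_{ij})\Pi e_ie_j^\top\Pi$. Those with $p_{ij}\in\{0,1\}$ vanish. The others have norm at most $h\sqrt{\Pi_{ii}\Pi_{jj}}/p_{ij}\le h/\ell$. The rows of $A$ have norm at most $h$, so
$$\sum_{i,j}\mathbb EX_{ij}X_{ij}^\top\preceq\frac1\ell\sum_{i,j}A_{ij}^2\,\Pi e_ie_i^\top\Pi\preceq\frac{h^2}\ell I.$$
The same bound holds for the transposes. Thus $\|\Pi(\widehat A-A)\Pi\|\le h/12$ with high probability.

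Since $\Pi E\Pi=P+\Pi A\Pi$, the symmetric part of $P+\Pi\widehat A\Pi$ is within $h/6$ of $E$. Keep only its eigenvalues above $h/3$. The discarded eigenvalues lie in $[-h/6,h/3]$, so the result is within $h/2$ of $E$. Its rank is at most $\#\{i:\kappa_i'>h/6\}$. This is the invariant at level $h/2$.

**The last assertion.** We have
$$K(K+I)^{-1}-B(B+I)^{-1}=(K+I)^{-1}\Delta(B+I)^{-1},$$
which has Frobenius norm at most $\|\Delta\|_F$. Also $d_2/4\le\|K(K+I)^{-1}\|_F^2\le d_2$. Both inequalities in assertion 3 follow from the triangle inequality. ∎

**Proposition 5 (Randomized products).** *Fix a successful sketch and an integer $s\ge1$. For every known real or complex matrix $V$ with $n$ rows, one can compute $\widehat\Delta[V]=\Delta V+\Xi$ from $O(ns+LnD/\theta^2)$ entries, where*
$$\mathbb E\,\Xi=0,\qquad \mathbb E\,\Xi\Xi^*\preceq\frac{3\theta T}{ns}\|V\|_F^2I,\qquad \mathbb E\|\Xi\|_F^2\le\frac{15D}s\|V\|_F^2 .$$

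*Proof.* The cases $T=0$ and $V=0$ are trivial. Let $\Pi$ project on the range of $P$, and let $k\le9D/\theta^2$ be its rank. Since $(I-\Pi)E=(I-\Pi)\Delta$,
$$\|(I-\Pi)Ee_i\|^2\le\|(I-\Pi)E(I-\Pi)\|\,E_{ii}\le\theta E_{ii},\qquad \|(I-\Pi)E\|_F^2\le10D. \tag{12}$$

**A control variate with small rows.** Start from $Y_0=0$, and skip the following updates if $k=0$. At step $m$, draw $4k$ independent indices $j$ with probabilities $\Pi_{jj}/k$. Let $S_m$ be the average of the corresponding matrices $(k/\Pi_{jj})e_je_j^\top$, and set
$$Y_{m+1}=Y_m+(E-Y_m)S_m\Pi.$$
This step reads at most $4k$ columns.

For a fixed row vector $r$, we have $\mathbb E\,rS_m\Pi=r\Pi$ and $\mathbb E\|r(S_m-I)\Pi\|^2\le\|r\|^2/4$. The $i$th row $r_m$ of $E-Y_m$ satisfies the orthogonal decomposition
$$r_{m+1}=r_0(I-\Pi)+r_m(I-S_m)\Pi.$$
Since $\|r_0\|^2\le TE_{ii}$, it follows that
$$\mathbb E\|r_m\|^2\le\tfrac43\|r_0(I-\Pi)\|^2+4^{-m}TE_{ii}.$$
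Stop after $m=O(L)$ steps, when $4^{-m}\le\theta/(1+T)^2$, and write $Y=Y_m$. By (12), the rows $A_i$ of $A=E-Y$ satisfy
$$\mathbb E\|A_i\|^2\le3\theta E_{ii},\qquad \sum_i\mathbb E\|A_i\|^2\le15D. \tag{13}$$

**A separate sample for each row.** Let $V_j$ be the rows of $V$, and put $\pi_j=\|V_j\|^2/\|V\|_F^2$. Independently for each $i$, draw
$$s_i=\lceil s(1+nE_{ii}/T)\rceil$$
indices from $\pi$. Estimate the $i$th row of $AV$ by the average of the vectors $A_{ij}V_j/\pi_j$. This reads $\sum_is_i\le3ns$ entries. Adding the known matrix $(Y-P)V$ gives $\widehat\Delta[V]$.

Given $Y$, the rows of $\Xi$ are independent and centered, with
$$\mathbb E\big[\|\Xi_i\|^2\mid Y\big]\le\frac{\|A_i\|^2\|V\|_F^2}{s_i}.$$
So $\mathbb E\,\Xi\Xi^*$ is diagonal. The first bound in (13), with $s_i\ge snE_{ii}/T$, controls its entries. The second bound, with $s_i\ge s$, controls its trace. ∎
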